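# Online Search with Indivisible Inventory: Optimal Algorithms and the Price of Integrality

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies a buyer who meets integer demands using an inventory of $B$ units, under prices that vary by a factor $\theta$. Lee, Sun, Hajiesmaili and Lui attain the competitive ratio of $k$-min search, where $k$ is the smallest nonzero demand. For $k=1$ this is $\sqrt\theta$, however large $B$ is. For divisible goods the optimal ratio is $\varphi_*^{(\infty)}\approx\sqrt{\theta/2}$. We ask how much inventory is needed before indivisibility stops mattering. For all $\theta\ge2$ and $1\le k\le B$, we show that the optimal deterministic ratio is

$$\varphi_*^{(\infty)}+\Theta\!\left(\frac{\theta}{B}\,\ln\Big(1+\frac{B}{k\sqrt\theta}\Big)\right),$$

with absolute implied constants. For $k=1$ and $B\le1+\sqrt{3\theta}/2$, we determine the ratio exactly. For fixed $B$ and $\theta\to\infty$, it is $\sqrt\theta-(B-1)/4+o(1)$. Selling behaves differently: its optimal ratio is always within $1$ of that of $B$-max search.

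## 1 Introduction

Storage lets a consumer in a volatile market buy when prices are low and consume later. Trades, however, often come in indivisible lots, and this limits how finely a decision-maker can hedge against future prices.

Without replenishment, the cost of indivisibility is well understood. Lorenz, Panagiotou and Steger [8] found the optimal deterministic ratios $\varphi_*^{(n)}$ and $\alpha_*^{(n)}$ for buying and selling $n$ units. These converge at rate $1/n$ to the ratios for divisible goods, whose study goes back to El-Yaniv et al. [3].

With online demand and a reusable inventory, the divisible problem is also solved. Englert et al. [4] and Yang et al. [9] showed that its optimal ratio is $\varphi_*^{(\infty)}$, so inventory dynamics cost nothing. Lechowicz et al. [6] add flexible demand and switching costs. Integral inventories appear in related models with other objectives. Azar et al. [1] show that deterministic bundle trading needs a large inventory, and Feng, Niazadeh and Saberi [5] handle replenishment in online allocation by batching units.

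Lee et al. [7] introduced the integer problem, *online search with inventory dynamics* (OSID). Their algorithm runs a separate search for each demand and inherits the guarantees of $k$-min search. Their Theorem 4.2 asserts that these guarantees are optimal, because $k$-min search is a special case. However, the upper bound allows an additive term that absorbs the loss of a single $k$-min search, so this argument does not determine the optimal ratio. The divisible case suggests another answer, $\varphi_*^{(B)}$. This paper shows that neither answer is correct in general.

### 1.1 Contributions

**An optimal algorithm for small inventories.** For arbitrary integer demands ($k=1$), we prove that the ratio is at least the root $c_B>1$ of

$$\frac{1-1/\theta}{1-1/c}=\frac{B\,(1+\frac1{cB})^B+c\,(1+\frac1c)}{B+c}.\tag{1}$$

This is a weighted average of the equations for $B$-min search and $1$-min search. A simple pairing algorithm attains $c_B$ whenever $B\le1+\sqrt{3\theta}/2$. For every $B\ge2$ it improves on $\sqrt\theta$, which to our knowledge was the best deterministic guarantee.

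**Tight bounds for all inventories.** We prove the formula in the abstract. The gap to the divisible optimum stays of order $\sqrt\theta/k$ until $B$ reaches $k\sqrt\theta$. For fixed $\theta$ and $k$, it then decays as $(\ln B)/B$. For $B$-min search the gap is only $\Theta(\sqrt\theta/B)$.

**Extensions to selling and to predictions.** As $\theta\to\infty$, a second unit of storage lowers a seller's ratio from $\sqrt\theta$ to $\Theta(\theta^{1/3})$, while it lowers a buyer's ratio by about $1/4$. Our results also show that the optimality assertion in [7, Theorem 4.2] does not hold. The results of [7] on $k$-search itself are unaffected.

## 2 Problem Statement

### 2.1 Online search with inventory dynamics

Fix integers $1\le k\le B$ and let $\theta=p_{\max}/p_{\min}>1$. In slot $t=1,\dots,T$, the buyer sees a price $p_t\in[p_{\min},p_{\max}]$ and an integer demand $d_t$ that is zero or at least $k$. She buys an integer amount $x_t\ge0$ subject to

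$$s_t=s_{t-1}+x_t-d_t\in[0,B],\qquad s_0=0,$$

and pays $\sum_t p_tx_t$ in total. She knows $B$, $k$ and the price range, but not $T$.

A ratio $c$ is *attainable* if some deterministic online algorithm satisfies $\mathrm{ALG}\le c\,\mathrm{OPT}+K$ on all instances, for a constant $K$. Let $\rho(B,k)$ be the infimum of the attainable ratios. Our lower bounds allow any $K$. The algorithms of Sections 3 and 4 satisfy

$$\mathrm{ALG}\le c\,\mathrm{OPT}+s_Tp_{\max},\tag{2}$$

with the same additive term as in [7].

### 2.2 Ratios of classical search

For a target ratio $c\in(1,\theta)$, put

$$Y=\frac{1-1/\theta}{1-1/c},\qquad a_n=\Big(1+\frac1{cn}\Big)^n,\qquad a_\infty=e^{1/c}.$$

The optimal ratio $\varphi_*^{(n)}$ of $n$-min search is the solution $c$ of $Y=a_n$ [8]. It decreases in $n$, and $\varphi_*^{(1)}=\sqrt\theta$.

### 2.3 A threshold game

Define the *level* $u(p)$ of a price and the *earning* $y(w)$ of a level by

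$$u(p)=\frac{p_{\max}-cp}{p_{\max}(1-1/c)},\qquad y(w)=1+\frac wc.$$

Cheap prices have high levels. Up to a common factor, $y(u(p))$ is the saving from buying at $p$ instead of $p_{\max}$, and $u(p)$ is the saving required when OPT pays $p$. The top level is $H=u(p_{\min})$. We have $y(H)=Y$, and $H\ge1$ exactly when $c\le\sqrt\theta$.

**Definition 2.1 (threshold game).** Units $j=1,2,\dots$ have levels $u_j$, initially $0$. When the total demand is $D$, units $D+1,\dots,D+B$ are *live*. The player has *room* $m$, initially $B$. The adversary chooses a sequence of moves of two kinds.

- **Demand** of size $n\in\{k,\dots,B\}$. Then $D$ increases by $n$ and $m$ becomes $\min\{m+n,B\}$. The demand *overflows* if $m+n>B$.
- **Sweep.** The player posts at most $m$ thresholds in $[0,H]$, and then the adversary picks $v\in[0,H]$. Each threshold $\tau\le v$ *fires*: it earns $y(\tau)$ and lowers $m$ by one. Each live level becomes $\max\{u_j,v\}$.

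The *balance* $\sigma$ is the total earning minus $\sum_ju_j$.

**Lemma 2.2.**

(a) If the player can keep $\sigma\ge0$ in all plays without overflow, then some algorithm satisfies (2).

(b) If $c$ is attainable, then for every $\varepsilon>0$ the player can keep $\sigma\ge-\varepsilon$ in all plays in which each demand directly follows a sweep.

The proof is in Appendix A.

## 3 Optimal Algorithm for Small Inventories

We first derive a lower bound and then use it as the design target.

### 3.1 Lower bound

**Theorem 3.1.** If $c\in(1,\theta)$ is attainable, then

$$Y\le\frac{Ba_B+\omega a_k}{B+\omega},\qquad\text{where }\omega=\frac{k}{a_k-1}.\tag{3}$$

The hard instance is one $B$-min search followed by endless $k$-min searches. The first search must leave a surplus large enough to sustain all the others.

**Proof of Theorem 3.1.** Take the strategy of Lemma 2.2(b). The adversary sweeps to $H$, and then alternates demands of size $k$ with sweeps to $H$. After each sweep let $X=\sigma+\varepsilon+mY\ge0$.

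In the next sweep, $k$ live units start at level $0$ and the others at $H$. The player posts at most $m+k$ thresholds. Pad them with copies of $H$ to obtain $\tau_1\le\dots\le\tau_{m+k}$. The adversary could stop just below $\tau_i$, so

$$k\tau_i\le X+\sum_{l<i}y(\tau_l),$$

which also holds trivially if $\tau_i=0$. With $S_i=ck+X+\sum_{l\le i}y(\tau_l)$, this says $S_i\le(1+\frac1{ck})S_{i-1}$. Each of the last $m$ thresholds earns at most $Y$, so the next value of $X$ satisfies

$$X'\le X+\sum_{i\le k}y(\tau_i)-kH\le(ck+X)a_k-ckY.$$

The right side is affine in $X$, with slope $a_k>1$ and fixed point $c\omega(Y-a_k)$. If $X$ were ever below the fixed point, it would tend to $-\infty$.

The same calculation for the first sweep gives $X\le(cB+\varepsilon)a_B-cBY$. Letting $\varepsilon\to0$ yields $B(a_B-Y)\ge\omega(Y-a_k)$, which is (3). ∎

For $k=1$ we have $\omega=c$. Appendix B shows that (1) has a unique root $c_B$, and that (3) then holds exactly when $c\ge c_B$. For $B\ge2$ we have $a_1<a_B$, so $\varphi_*^{(B)}<c_B<\sqrt\theta$.

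### 3.2 The pairing algorithm

**Design of threshold values.** Let $k=1$ and $c=\max\{c_B,\varphi_*^{(2)}\}$. Put $\kappa=c(H-1)$, so that $y(\kappa)=H$. Since $a_1\le Y\le a_2$, we have $0\le\kappa\le1/4$. The $B$-min search thresholds of [8], written as levels, are

$$\psi_i=c\Big[\Big(1+\frac1{cB}\Big)^i-1\Big].$$

They satisfy $\psi_i\ge i/B$ and $\sum_{l=0}^{i-1}y(\psi_l)=B\psi_i$.

> **Algorithm 1 (pairing).** Thresholds stay posted until they fire or are replaced.
>
> 1. *Opening.* Post $\min\{\psi_i,1\}$ for $i=0,\dots,B-1$. For each unit made live by a demand, post the threshold $0$. The opening ends with the first sweep to some $v\ge1$.
> 2. *Afterwards,* handle new live units one at a time.
>    - If no *single* is waiting, make the unit a single and post $\kappa$. It waits until this threshold fires.
>    - Otherwise, *pair* the unit with the waiting single, and replace that single's threshold by the two thresholds $0$ and $1/2$.

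**Theorem 3.2.** For all $B\ge1$ and $\theta>1$, Algorithm 1 gives (2), and

$$c_B\le\rho(B,1)\le\max\{c_B,\varphi_*^{(2)}\}.$$

In particular, $\rho(B,1)=c_B$ whenever $B\le1+\sqrt{3\theta}/2$. For fixed $B$ and $\theta\to\infty$, we have $\rho(B,1)=\sqrt\theta-(B-1)/4+o(1)$.

The opening saves a surplus of $\kappa$. A waiting single borrows this surplus, and a pair pays for itself.

**Proof of Theorem 3.2.** Without overflow, the number of posted thresholds always equals $m$. We first show that

$$\sum_{i=0}^{B-1}y(\min\{\psi_i,1\})\ge BH+\kappa.\tag{4}$$

If $B\le c+2$, Bernoulli's inequality gives

$$\Big(1+\frac1{cB}\Big)^{-(B-1)}\ge1-\frac{B-1}{cB+1}\ge\frac c{c+1}.$$

Thus $\psi_{B-1}\le1$, the left side of (4) is $cB(a_B-1)$, and (4) is a rearrangement of (3). If $B>c+2$, the left side is at least

$$B+\frac{B-1}{2c}\ge B+\frac{B+c}{4c}\ge BH+\kappa.$$

Only sweeps change the balance, so we check it at the end of each sweep.

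*During the opening.* Suppose the highest sweep so far is $v<1$, and that $i$ of the initial thresholds have fired. Then $\psi_i>v$; for $i=B$ this holds because $\psi_B\ge1$. All $D$ added thresholds have fired too. The earnings are therefore $D+B\psi_i\ge(B+D)v\ge\sum_ju_j$.

*At the end of the opening.* All thresholds have fired, and the $D$ units that are no longer live have levels below $1$. By (4), the earnings cover these units, cover the $B$ live units up to level $H$, and leave at least $\kappa$.

*Afterwards.* Later units fall into three classes.

- A single whose threshold has fired has earned $y(\kappa)=H$, which covers its level.
- A pair has earned at least $1$ after its first sweep. Until the threshold $1/2$ fires, both of its levels are at most $1/2$. Once that threshold fires, the pair has earned $2+\frac1{2c}\ge2H$.
- At most one single is waiting. Its level is at most $\kappa$, which the surplus covers.

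Thus $\sigma\ge0$, and Lemma 2.2(a) applies. The lower bound is Theorem 3.1. The last two claims are calculations given in Appendix B. ∎

For $\theta=10$, the value illustrated in [7], the two bounds agree for $B\le4$. Here $\varphi_*^{(\infty)}\approx2.55$.

| $B$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Guarantee of [7] | 3.16 | 3.16 | 3.16 | 3.16 |
| Optimal ratio $\rho(B,1)$ | 3.16 | 3.06 | 2.97 | 2.91 |
| $B$-min search | 3.16 | 2.89 | 2.79 | 2.73 |

## 4 Tight Bounds for All Inventories

Define

$$G(w)=\int_0^w\frac{dz}{y(z)}=c\ln y(w),\qquad W=\sum_jG(u_j),\qquad\Delta=1-G(H)=1-c\ln Y.$$

A player with divisible goods keeps $\sigma=0$ by buying the amount $W$. This leaves at least a fraction $\Delta$ of each unit of room unused. We determine how large $\Delta$ must be for an integer player.

Let $N$ count the fired thresholds. We view a sweep as a pointer that rises continuously from $0$ to $v$ and pushes up the live levels it meets.

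### 4.1 Lower bound

**Theorem 4.1.** If $c$ is attainable and $H\ge1$, then

$$B\Delta\ge\frac{h}{32Y^3},\qquad\text{where }h=\Big\lfloor\log_4\frac B{k(c+1)}\Big\rfloor.$$

During a sweep the balance is a sawtooth, and the adversary can stop at the bottom of a tooth. To avoid a recurring loss, the player must gain a fixed amount of balance whenever the level doubles. This is the source of the logarithm.

Theorem 3.1 gives $\Delta\ge0$, so assume $h\ge1$. Take the strategy of Lemma 2.2(b) and add $\varepsilon$ to its initial balance, so that $\sigma\ge0$ throughout. We use the potential $\Pi=N-W-\sigma$. It starts at $-\varepsilon$ and is unchanged by demands.

For a given sweep, let $f(v)\ge0$ be the balance if the sweep stops at $v$, and let $\ell=1-1/y$. Both firings and rising levels satisfy $d\Pi=-\ell\,df$. Since $\ell(0)=0$, stopping at $v$ changes $\Pi$ by

$$\pi(v)=\int_0^vf\,d\ell-\ell(v)f(v).$$

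**Lemma 4.2.** Let $\eta=h/(16Y(c2^h+1))$. Suppose that $n\ge2^h$ live units have level $0$ before a sweep, and that $\pi(v)\le\eta$ for all $v\in[0,H]$. Then $f(H)\ge h/(8Y)$.

**Proof of Lemma 4.2.** For $v>0$ put

$$\mu(v)=\frac{\int_0^vf\,d\ell-\eta}{\ell(v)}.$$

The hypothesis says that $f\ge\mu$. Hence $\mu'=(f-\mu)\ell'/\ell\ge0$ almost everywhere, and $\mu$ is nondecreasing. Also $\mu(2^{-h})\ge-\eta/\ell(2^{-h})=-h/(16Y)$.

Fix $x\in[2^{-h},1/2]$. On $[x,2x]$ the function $g=f-\mu(x)$ is nonnegative. It jumps up by at least $1$ at each threshold. Between thresholds it is concave, with slope at most $-n$.

Cut $[x,2x]$ at the thresholds. On every piece except the first, $g$ starts at $1$ or more, so by concavity its mean is at least $1/2$. If the first piece has length $L$, the integral of $g$ over it is at least $nL^2/2\ge L/2-1/(8n)$. Thus

$$\int_x^{2x}g(w)\,dw\ge\frac x2-\frac1{8n}\ge\frac{3x}8.$$

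Since $\ell'$ is decreasing,

$$\mu(2x)-\mu(x)=\frac{\int_x^{2x}g\,d\ell}{\ell(2x)}\ge\frac{3x}{8}\cdot\frac{\ell'(2x)}{\ell(2x)}=\frac3{16\,y(2x)}\ge\frac3{16Y}.$$

Summing over the $h$ doublings from $2^{-h}$ to $1$ gives $f(H)\ge\mu(1)\ge h/(8Y)$. ∎

**Proof of Theorem 4.1.** We have $\pi(H)\ge-(1-1/Y)f(H)$. So a sweep to $H$ that starts at potential $\Pi$ ends with

$$N-W=\Pi+\pi(H)+f(H)\ge\Pi+f(H)/Y.\tag{5}$$

The adversary first sweeps to $H$. Then $N-W\le B\Delta$, so (5) gives $f(H)\le Y(B\Delta+\varepsilon)$. The potential is now at least $-(Y-1)B\Delta-Y\varepsilon$.

Let $n=k2^h$ and $r=\lfloor B/n\rfloor\ge c2^h+1$. The adversary plays up to $r$ rounds, each a demand of size $n$ followed by a sweep. If some $v$ has $\pi(v)>\eta$, it sweeps to that $v$. Otherwise it sweeps to $H$ and ends the play. If the second case never occurs, it ends with one extra sweep to $H$.

The total demand is at most $B$, so only original units have ceased to be live. Hence all $B+D$ units finish at level $H$. Since $N\le B+D$, we get $N-W\le(B+D)\Delta\le2B\Delta$. Applying (5) and Lemma 4.2 to the last sweep gives

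$$2B\Delta\ge-(Y-1)B\Delta-Y\varepsilon+\min\Big\{r\eta,\frac h{8Y^2}\Big\}.$$

The minimum is at least $h/(16Y^2)$. Let $\varepsilon\to0$ and use $Y+1\le2Y$. ∎

### 4.2 The reserve algorithm

**Design of threshold values.** The threat-based rule of [3] trades only when its guarantee would otherwise fail. The lower bound suggests trading earlier, so as to hold a reserve that is logarithmic in the level. For $\Delta>0$, let $\delta=ck\Delta/2$ and

$$R(w)=\begin{cases}0,&w\le\delta,\\ 2\ln(w/\delta)+(w-\delta)/c,&w>\delta.\end{cases}$$

> **Algorithm 2 (logarithmic reserve).** As the pointer $w$ rises, fire a threshold at $w$ whenever $\sigma=R(w)$.

This rule keeps $\sigma\ge R(w)\ge0$, and its first firing is at level $0$. Each firing adds at least $1$ to $\sigma$, so a sweep has finitely many firings. The thresholds to post are found by simulating the sweep up to $H$.

**Theorem 4.3.** Algorithm 2 gives (2) whenever

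$$\Delta\ge\frac4B\ln\Big(1+\frac{B(Y-1)}{2k}\Big).$$

We run the rule without regard to room and show that $N\le B+D$ always holds. Define

$$E(w)=\begin{cases}\ln y(w),&w\le\delta,\\ \ln y(\delta)+2\ln(w/\delta),&w>\delta.\end{cases}$$

Differentiation gives

$$E'(w)=\frac{(y+R)'(w)}{y(w)}\quad(w\ne\delta),\qquad E'(w)=\frac{R'(w)}{y(w/2)}\quad(w>\delta).\tag{6}$$

**Proposition 4.4.** Between consecutive firings at levels $v$ and $v'$, the quantity $W$ grows by at least $1+E(v)-E(v')-\ln y(\delta)$. If no demand occurs between them, the last term can be omitted.

**Proof of Proposition 4.4.** During this period $\sigma$ decreases continuously from $R(v)+y(v)$ to $R(v')$. Let $\bar v\ge\max\{v,v'\}$ be the highest pointer position in the period, and fix a moment at which it is reached. At that moment $\sigma\ge R(\bar v)$. Until then, $W$ grows at rate at least $1/y(\bar v)$ per unit decrease of $\sigma$.

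After that moment, only units that become live later can rise. Suppose such a unit rises from $0$ to $u\le\bar v$ during the period. By Jensen's inequality it adds $G(u)\ge u/y(u/2)$ to $W$, so we may credit its rise at the constant rate $1/y(u/2)$.

Throughout this rise $\sigma\ge R(u)$, because the inequality holds when the rise ends and $\sigma$ is nonincreasing. The credited rate is thus always at least $1/y(\bar v)$, and it is at least $1/y(w/2)$ when $\sigma=R(w)>0$.

Splitting the decrease of $\sigma$ at $R(\bar v)$, we find that $W$ grows by at least

$$\frac{R(v)+y(v)-R(\bar v)}{y(\bar v)}+\int_{v'}^{\bar v}\frac{R'(w)}{y(w/2)}\,dw.$$

By (6), the first term equals

$$1-\frac{(y+R)(\bar v)-(y+R)(v)}{y(\bar v)}\ \ge\ 1-E(\bar v)+E(v).$$

Also by (6), the second term is at least $E(\bar v)-E(v')-\ln y(\delta)$. Adding the two proves the first claim.

If no demand occurs, $\sigma$ is constant after the chosen moment. Then $\sigma=R(v')\le R(\bar v)$ at that moment, so the rule fires there. Hence $v'=\bar v$, and the first term alone gives the second claim. ∎

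**Proof of Theorem 4.3.** Let $z=B\Delta/4$. The hypothesis gives

$$\frac H\delta=\frac{B(Y-1)}{2kz}\le\frac{e^z-1}z\le e^z.$$

Since $\ln y(\delta)<k\Delta/2$, it follows that $E(H)<k\Delta/2+2z\le B\Delta$.

By the $N$-th firing there have been at most $D/k$ demands. Summing Proposition 4.4 gives

$$N-1-E(H)-\frac Dk\ln y(\delta)\le W\le(B+D)(1-\Delta).$$

Therefore $N-1<B+D$, and so $N\le B+D$. Without overflow the room is $B+D-N$, so the strategy is legal and Lemma 2.2(a) applies. ∎

Translating the bounds on $\Delta$ into bounds on $c$ gives the main result. The calculation is in Appendix C.

**Theorem 4.5.** There is an absolute constant $C>0$ such that, for all $\theta\ge2$ and $1\le k\le B$,

$$\frac{C\theta}B\ln\Big(1+\frac B{k\sqrt\theta}\Big)\le\rho(B,k)-\varphi_*^{(\infty)}\le\frac{5\theta}B\ln\Big(1+\frac B{k\sqrt\theta}\Big).$$

## 5 Extensions

### 5.1 Selling

In max-OSID [7], integer supplies arrive online and must be sold or stored. Let $\rho_{\rm sell}(B)$ be the optimal deterministic ratio, again allowing an additive constant. The optimal ratio $\alpha_*^{(n)}$ of $n$-max search solves $(\theta-1)/(\alpha-1)=(1+\alpha/n)^n$ [8].

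**Theorem 5.1.** For all $B\ge1$ and $\theta>1$,

$$\alpha_*^{(B)}\le\rho_{\rm sell}(B)\le\alpha_*^{(B)}+1.$$

For fixed $\theta$ and $B\to\infty$, we have $\rho_{\rm sell}(B)-\alpha_*^{(\infty)}=\Theta((\ln B)/B)$.

Thus the logarithm appears for both buyers and sellers, but only buyers need an inventory of order $\sqrt\theta$ before it helps substantially. The proof is in Appendix D.

### 5.2 Algorithms with predictions

A robustness guarantee must hold even when predictions carry no information. Hence $\rho(B,k)$ is also the optimal robustness of deterministic learning-augmented algorithms for OSID.

For $k=1$, the consistency–robustness curve of [7, Theorem 4.2] contains the point $(\sqrt\theta,\sqrt\theta)$. For every $B\ge2$, Algorithm 1 improves both coordinates, with the same additive term and without predictions. That curve is therefore not Pareto-optimal.

## 6 Conclusion

With divisible goods, inventory management is no harder than a single search. With indivisible goods it is strictly harder than $B$-min search when $k=1$ and $B\ge2$. We have determined its optimal ratio exactly for $k=1$ and small inventories, and its gap to the divisible optimum up to absolute constants for all $B$, $k$ and $\theta\ge2$. The exact ratio for larger inventories remains open, as does the leading constant of the $(\ln B)/B$ term.

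## Appendix A: Proof of Lemma 2.2

We use the standard decomposition of demand into purchase windows (see [2]). Let $D_t=\sum_{i\le t}d_i$. The *window* of unit $j$ consists of the slots $t$ with $D_{t-1}<j\le D_t+B$. Let $q_j$ be the lowest price in this window.

Any feasible solution makes its $j$-th purchase in the window of unit $j$. Conversely, buying each unit $j\le D_T$ anywhere in its window is feasible. So $\mathrm{OPT}=\sum_{j\le D_T}q_j$, and for any algorithm and instance $\mathcal I$,

$$\Sigma(\mathcal I):=\sum_tx_t\,y(u(p_t))-\sum_{j\le D_T}u(q_j)=\frac{c\,\mathrm{OPT}+s_Tp_{\max}-\mathrm{ALG}}{p_{\max}(1-1/c)}.$$

**Part (a).** We may assume $d_t\le B$. Every solution must buy any excess at price $p_t$, and adding a common cost to ALG and OPT preserves (2).

After an overflow $m=B$, so we can restart the strategy with its levels and balance reset to zero. The true level of a unit is at most the sum of its levels in the separate runs. Hence the true balance is nonnegative in every play.

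In slot $t$, play a sweep to $u(p_t)$, then the demand $d_t$ if it is positive, and then another sweep to $u(p_t)$. Omit the sweeps if $u(p_t)<0$. Buy one unit for each fired threshold, and $m+d_t-B$ more if the demand overflows. At the end of the slot $s_t=B-m$, so this is feasible.

Each firing earns at most $y(u(p_t))$, and $y(u(p_t))\ge0$. Every unit whose window contains $t$ is live just before or just after the demand, so $u(q_j)\le u_j$. Thus $\Sigma\ge\sigma\ge0$, which is (2).

**Part (b).** For an algorithm attaining $c$, the function $\Sigma$ is bounded below. Choose an instance $\mathcal I_0$ within $\varepsilon/2$ of its infimum, and feed it to the algorithm. Number the later units from $1$, and translate the moves as follows.

- A demand of size $n$ becomes a slot with demand $n$ and price $p_{\max}$.
- For the $i$-th sweep, take a finite grid from $0$ to $H$ with gaps at most $\varepsilon2^{-i-1}/B$. Simulate the algorithm on the prices with these levels, in increasing order of level and with zero demand. Post one threshold at the level of each unit it buys. Once $v$ is chosen, feed it the grid levels up to $v$.

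By induction the algorithm's free space is at most $m$, so this strategy is legal.

Consider a permitted play that ends with a sweep. Append a slot with demand $B$ and price $p_{\max}$, and call the resulting instance $\mathcal I$. Each unit $j\le D+B$ was live in at least one sweep. If the $i$-th sweep was the highest of these, then $u(q_j)\ge u_j-\varepsilon2^{-i-1}/B$. At most $B$ units are live in each sweep, so these errors total at most $\varepsilon/2$.

Purchases at $p_{\max}$ contribute nothing to $\Sigma$, and the terms coming from $\mathcal I_0$ are unchanged. Hence

$$-\varepsilon/2\le\Sigma(\mathcal I)-\Sigma(\mathcal I_0)\le\sigma+\varepsilon/2.\qquad∎$$

## Appendix B: Properties of $c_B$

**Uniqueness.** Put $x=1/c$ and $\nu=Bx/(1+Bx)$. For $k=1$, inequality (3) reads

$$1-1/\theta\le F(x):=(1-x)\big[(1-\nu)a_1+\nu a_B\big].$$

On $(0,1)$, the function $(1-x)a_B$ decreases, $(1-x)a_1=1-x^2$, $0\le a_B-a_1\le x^2$, and $\nu'=\nu(1-\nu)/x$. Therefore $F'\le-2x(1-\nu)+x(1-\nu)<0$. Since $F(0)=1$ and $F(1)=0$, equation (1) has a unique root, and (3) means $c\ge c_B$.

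**Asymptotics.** For fixed $B$, we have $F(x)=1-x^2+\frac{B-1}2x^3+O(x^4)$. Solving $F(x)=1-1/\theta$ gives $c_B=\sqrt\theta-(B-1)/4+o(1)$.

**The exact range.** Let $c=\varphi_*^{(2)}$. Its equation is $1/\theta=\frac34x^2+\frac14x^3$, so $c\ge\sqrt{3\theta}/2$. If $B\le1+c$, then

$$Bc^2(a_B-a_1)\le(B-1)\sum_{i\ge2}\frac{c^{2-i}}{i!}\le\frac{B-1}2+\frac{B-1}{4c}\le\frac{2B-1}{4}\le\frac{B+c}4.$$

The right side of (1) is then at most $a_1+1/(4c^2)=a_2=Y$. Hence $c_B\ge\varphi_*^{(2)}$. ∎

## Appendix C: Proof of Theorem 4.5

Write $\varphi=\varphi_*^{(\infty)}$ and $b=B/(k\sqrt\theta)$. The number $x=1/\varphi$ satisfies $(1-x)e^x=1-1/\theta$. The left side is decreasing, is at most $1-x^2/2$, and is below $1/2$ at $x=4/5$. Hence $\varphi\ge\sqrt{\theta/2}$ and $\varphi\ge5/4$.

For $\varphi\le c\le\sqrt\theta$, differentiating $\Delta/c$ gives

$$\Delta=c\int_\varphi^c\frac{dz}{z^2(z-1)},\qquad\text{so}\qquad\frac{c-\varphi}\theta\le\Delta\le\frac{15(c-\varphi)}\theta.\tag{7}$$

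In this range $Y\le e^{1/c}\le e$ and $Y-1\le(e-1)/c\le2.5/\sqrt\theta$.

**Upper bound.** Let $c=\varphi+(5\theta/B)\ln(1+b)$. If $c\ge\sqrt\theta$, Theorem 3.2 suffices. Otherwise (7) gives

$$\Delta\ge\frac5B\ln(1+b)\ge\frac4B\ln(1+1.25b),$$

and Theorem 4.3 applies.

**Lower bound.** The ratio $\sqrt\theta$ is attainable, so it suffices to consider attainable $c\le\sqrt\theta$. Comparing power series gives $e^{1/c}-a_k\ge1/(2kc^2)$. Also $\omega\ge kc/2$. By Theorem 3.1,

$$e^{1/c}-Y\ge\frac\omega{B+\omega}\,(e^{1/c}-a_k)\ge\frac1{2c(2B+kc)}.$$

In particular $c>\varphi$, and $\Delta\ge c(e^{1/c}-Y)/e$. Together with Theorem 4.1, this gives

$$B\Delta\ge\max\Big\{\frac b{2e(2b+1)},\ \frac{\lfloor\log_4(b/2)\rfloor}{32e^3}\Big\}.$$

The first term is $\Omega(\ln(1+b))$ for $b\le8$, and the second is $\Omega(\ln(1+b))$ for $b\ge8$. The upper bound on $\Delta$ in (7) completes the proof. ∎

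At $c=\varphi_*^{(n)}$ we have $\Delta=1-cn\ln(1+\frac1{cn})=\Theta(\frac1{cn})$. So (7) also gives the estimate $\varphi_*^{(n)}-\varphi=\Theta(\sqrt\theta/n)$ used in the introduction.

## Appendix D: Proof of Theorem 5.1

**Reduction.** Starting with a full inventory instead of an empty one changes achievable revenues, online or offline, by at most $Bp_{\max}$. In one direction, skip the first $B$ sales. In the other, sell the extra units at once.

So assume a full start, replace $s_t$ by $B-s_t$, and negate the prices. This gives the problem of Section 2.1 with $k=1$ and negative prices. The selling ratio $\alpha\in(1,\theta)$ corresponds to $c=1/\alpha$.

Define levels using the new highest price, $-p_{\min}$. The denominator $p_{\min}(\alpha-1)$ is positive, and $Y=y(H)=(\theta-1)/(\alpha-1)$. We have $H\ge1$ exactly when $\alpha\le\sqrt\theta$.

The proof of Lemma 2.2 carries over with a different additive constant. Indeed, OPT now differs from $\sum_jq_j$ by at most $Bp_{\max}$, and a common cost $Z\le0$ still satisfies $Z\le cZ$. The game arguments for Theorems 3.1, 4.1 and 4.3 hold for every $c>0$.

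**Lower bound and rate.** Theorem 3.1 gives $Y\le a_B$, that is, $\alpha\ge\alpha_*^{(B)}$. The function

$$\Delta=1-\frac1\alpha\ln\frac{\theta-1}{\alpha-1}$$

is increasing and has a simple zero at $\alpha_*^{(\infty)}<\sqrt\theta$. For fixed $\theta$, Theorems 4.1 and 4.3 therefore give the rate $\Theta((\ln B)/B)$.

**Upper bound.** Let $\alpha>1$ solve $\alpha(1+\frac{\alpha-1}B)^B=\theta$. The left side is increasing and exceeds $\theta$ at $\alpha_*^{(B)}+1$, so $\alpha\le\alpha_*^{(B)}+1$.

Define $\tau_0=0$ and $B(\tau_{i+1}-\tau_i)=y(\tau_i)-\tau_i$. Then

$$1+(\alpha-1)y(\tau_i)=\alpha\Big(1+\frac{\alpha-1}B\Big)^i,$$

so the $\tau_i$ increase and $\tau_B=H$. With $s=B-m$, the player posts $\tau_s,\dots,\tau_{B-1}$. We claim that

$$\sigma\ge\sum_{j\text{ live}}(\tau_s-u_j)^++\sum_{i<s}\tau_i.$$

Both sides start at zero, and each step preserves the inequality.

- Firing $\tau_s$ raises the right side by at most $B(\tau_{s+1}-\tau_s)+\tau_s=y(\tau_s)$, which is its earning.
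- After the firings of a sweep, $v\le\tau_s$. Raising the levels to $v$ therefore lowers both sides equally.
- Each unit of demand, without overflow, removes $\tau_{s-1}$ from the second sum and adds at most $\tau_{s-1}$ to the first.

Thus $\sigma\ge0$, and $\alpha$ is attainable. ∎
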